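\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\T{\mathsf T}
\newcommand\ep{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\QP}{QP}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SDP}{SDP}

\title{Approximating the positive semidefinite Grothendieck problem beyond its integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frostig and Wang approximated the positive semidefinite Grothendieck problem within $2/\pi+\Omega(n^{-1/2})$ by rounding its standard relaxation. We give a randomized polynomial-time algorithm with ratio $2/\pi+(\log n)^{1/3-o(1)}n^{-1/3}$. This exceeds the integrality gap of the relaxation, which is at most $2/\pi+O(n^{-1/3})$. With running time $2^{O(t)}$, for $t$ between $\log n$ and a small power of $n$, the additive term becomes $\Omega((t/n)^{1/3}/\log^3t)$. We also prove that, under the randomized Gap Exponential Time Hypothesis, the additive term of every polynomial-time algorithm is polynomially small.
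\end{abstract}

\section{Introduction}

For a positive semidefinite (PSD) matrix $A\in\R^{n\times n}$, the PSD Grothendieck problem asks for
\[
\OPT=\max_{x\in\{\pm1\}^n}\QP(x),\qquad \QP(x)=x^\T Ax .
\]
Its standard relaxation, whose value we call $\SDP$, replaces the signs by unit vectors. Cutting those vectors with a random hyperplane, as \citet{GW} do for MAX-CUT, yields expected value at least $(2/\pi)\SDP$ \citep{Nes}.

The constant $2/\pi$ is final. It is the limiting integrality gap \citep{AN}, and any larger constant is hard to achieve under the unique games conjecture \citep{KN09}, and in fact NP-hard \citep{BRS}.

What remains is the rate at which the best ratio approaches $2/\pi$. \citet{BOV} obtained $2/\pi+\Theta(1/n)$. \citet{FW} reached $2/\pi+\Theta(n^{-1/2})$ by first reducing the rank of the relaxed solution, and to our knowledge theirs is the best published guarantee. They also exhibited an integrality gap of $2/\pi+\tilde O(n^{-1/3})$, which limits every analysis that compares the output with $\SDP$.

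We go past that limit. If $\OPT$ is noticeably smaller than $\SDP$, hyperplane rounding already gains relative to $\OPT$. Otherwise the unknown discrete optimum is a near-optimal point of the relaxation. We compute a near-optimal point that is as spread out as possible and round it in two stages. The first stage draws part of the Gaussian vector. The second draws the rest from the solution of a new relaxation, reweighted toward the coordinates whose signs are still undecided. When our point has low effective rank, one of many first-stage samples correlates with the discrete optimum, and the second stage turns this correlation into a gain. When the effective rank is high, the random fluctuation of the weights supplies the gain.

Repeated sampling to correlate with an unknown optimum is an idea of \citet{Bri} and \citet{KN08}. Choosing later increments in response to earlier ones is in the spirit of \citet{Sub}.

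\subsection{Formal setup and main result}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\circ$ for entrywise products and powers. We put $a=\sqrt{2/\pi}$ and $\sgn(0)=1$. Logarithms are natural, and $n$ is assumed large. An algorithm has ratio $\rho$ if it returns $x$ with $\QP(x)\ge\rho\OPT$ with probability at least $2/3$. We treat convex programs as solved exactly; each optimality condition that we use tolerates an inverse polynomial error.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, for $\log n\le t\le n^c$, Algorithm~1 runs in time $e^{3t}$ times a polynomial in the input length and has ratio at least
\[
\frac2\pi+\frac{c}{\log^3t}\Big(\frac tn\Big)^{1/3}.
\]
In particular, in polynomial time it has ratio
\[
\frac2\pi+\Omega\Big(\frac{(\log n)^{1/3}}{n^{1/3}(\log\log n)^3}\Big).
\]
\end{thm}

Once the integrality gap is no obstacle, one might hope for an additive term as large as $n^{-o(1)}$. This is excluded by the randomized Gap Exponential Time Hypothesis, or Gap-ETH \citep{Din,MR}. The hypothesis asserts that, for some constants $\gamma_0,\delta_0>0$, no randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

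\begin{thm}\label{thm:hard}
Assume randomized Gap-ETH. There is $c>0$ such that, for every $C\ge2$, no randomized algorithm whose running time is a polynomial of degree $C$ has ratio $2/\pi+n^{-c/\log C}$ for all large $n$.
\end{thm}

Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:low} and~\ref{sec:high} analyze it at low and at high effective rank, and together prove Theorem~\ref{thm:main}. Section~\ref{sec:gap} confirms that the ratio exceeds the integrality gap and proves Theorem~\ref{thm:hard}.

\section{SDP solutions and their effective rank}\label{sec:alg}

Write $A=BB^\T$, let $b_i$ be the rows of $B$, viewed as columns, and discard zero rows. Scale $A$ so that $\SDP=1$. For $\Sigma\succeq0$ and weights $w_i\ge0$, define the concave function
\[
F_w(\Sigma)=2\sum_iw_i|\Sigma^{1/2}b_i|-\tr\Sigma ,
\]
and write $F$ when all weights are $1$.

By duality there are $d_i>0$ with $\sum_id_i=1$ and $A\preceq\diag(d)$. We call $\sum_{i\in J}d_i$ the \emph{mass} of a set $J$. Put $u_i=b_i/d_i$, so that $U=\sum_id_iu_iu_i^\T\preceq I$. With $\sigma_i=|\Sigma^{1/2}u_i|$, expanding the square gives
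\begin{equation}\label{eq:defect}
1-F(\Sigma)=\sum_id_i(\sigma_i-1)^2+\ip{I-U}{\Sigma}\ge0 .
\end{equation}
If the unit vectors $\xi_i$ attain $\SDP$ and $L=\sum_ib_i\xi_i^\T$, then $F(LL^\T)\ge|L|^2=1$. So maximizing $F$ is a form of the standard relaxation.

For any vector $\theta$, the signs $x=\sgn(B\theta)$ satisfy
\begin{equation}\label{eq:psi}
\QP(x)=\Big|\sum_ix_ib_i\Big|^2\ \ge\ \Psi(\theta):=2a\sum_id_i|\ip{u_i}\theta|-a^2|\theta|^2 .
\end{equation}
For $\theta\sim N(0,\Sigma)$ we have $\E\Psi(\theta)=a^2F(\Sigma)$.

Let $\eta>0$ be a small absolute constant, to be fixed in Section~\ref{sec:low}. Set
\begin{gather*}
\gamma=10^{-4}\eta^2,\qquad m_0=\lceil200\log t\rceil,\qquad Q=m_0+\lceil4\gamma^{-1}\log t\rceil,\\
\ep=(t/n)^{1/3}Q^{-3},\qquad \delta=\eta\ep,\qquad k=t/\ep .
\end{gather*}
Thus $Q=\Theta(\log t)$ and $\sqrt{k/n}=Q^{9/2}\ep$. The weights will come from
\[
w_\tau(s)=\tau^{-1/2}\exp\big(-(1-\tau)s^2/(2\tau)\big),
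\]
which is the density of $N(0,\tau)$ with respect to $N(0,1)$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.}
\begin{enumerate}
\item Find $\Sigma\succeq0$ maximizing $\log\det(I+(k/\eta)\Sigma)$ subject to $F(\Sigma)\ge1-\delta$. Let $v_i$ be the unit vector in the direction of $\Sigma^{1/2}b_i$, chosen arbitrarily if that vector is zero.
\item Repeat the following $\lceil n^2e^{3t}\rceil$ times.
\begin{enumerate}
\item Record an outcome of ordinary hyperplane rounding of the standard relaxation.
\item Draw $g\sim N(0,I)$, put $s_i=\ip{v_i}g$, and record $\sgn(s)$.
\item For each $\tau\in\{1/2,1/Q\}$, put $w_i=w_\tau(s_i)$ and find $\Sigma_w\succeq0$ maximizing $F_w$. Draw $z\sim N(0,\Sigma_w)$ and record $\sgn\big(B(\sqrt{1-\tau}\,\Sigma^{1/2}g+\sqrt\tau\,z)\big)$.
\end{enumerate}
\item Return the recorded sign vector of largest value.
\end{enumerate}}}
\end{center}

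From now on $\Sigma$ and $\sigma_i$ refer to the matrix of step~1. Let $G=\{i:1/2\le\sigma_i\le2\}$. By \eqref{eq:defect},
\begin{equation}\label{eq:good}
\sum_{i\notin G}d_i(1+\sigma_i^2)\le5\delta,\qquad \tr\Sigma\le2 .
\end{equation}
Let $P_\ell$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/\ell$. We say that $\Sigma$ has \emph{low effective rank} if $\tr(\Sigma P_k)\le\eta$, and \emph{high effective rank} otherwise.

In both cases we analyze step~2(c) by exhibiting a competitor to $\Sigma_w$. The algorithm need not be able to construct the competitor.

\begin{lem}\label{lem:two}
Fix $g$ and $\tau$, and let $x$ be the vector recorded in step~2(c). For every $\Sigma'\succeq0$,
\[
\E_z\QP(x)\ge\E_{z_0\sim N(0,\Sigma)}\Psi\big(\sqrt{1-\tau}\,\Sigma^{1/2}g+\sqrt\tau z_0\big)+a^2\tau\big(F_w(\Sigma')-F_w(\Sigma)\big).
\]
\end{lem}

\begin{proof}
For standard normal $\zeta$, the function $\sigma\mapsto\E|\sqrt{1-\tau}\,\sigma_is_i+\sqrt\tau\,\sigma\zeta|$ is convex. At $\sigma=\sigma_i$ it has the subgradient $a\sqrt\tau\exp(-(1-\tau)s_i^2/(2\tau))=a\tau w_i$. Inserting the tangent lines in \eqref{eq:psi} gives the claim for $\Sigma'=\Sigma_w$. The general case follows because $\Sigma_w$ maximizes $F_w$.
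\end{proof}

\section{Rounding from low effective rank}\label{sec:low}

\begin{lem}\label{lem:low}
Let $\eta$ be small enough. Suppose that $\OPT\ge1-\delta$ and that $\Sigma$ has low effective rank. Then step~2(c) with $\tau=1/2$ records a vector of value at least $a^2(1+\ep/40)$ with probability $\Omega(\ep^2e^{-3t})$.
\end{lem}

\begin{proof}
Implicit constants in this proof do not depend on $\eta$, and $\|\cdot\|$ is the norm of $L_2(d)$. Let $x^*$ attain $\OPT$, and put $\theta^*=\sum_ix_i^*b_i$ and $f_i=\ip{u_i}{\theta^*}$. Then $\sum_id_ix_i^*f_i=|\theta^*|^2=\OPT$. It follows that $\|f-x^*\|^2\le\delta$ and that $\theta^*\theta^{*\T}$ is feasible in step~1.

Put $K=k/\eta$. First-order optimality in step~1 gives
\[
\theta^{*\T}(I+K\Sigma)^{-1}\theta^*\le\tr\big(\Sigma(I+K\Sigma)^{-1}\big)\le\tr(\Sigma P_k)+\eta\tr\Sigma\le3\eta .
\]
Let $\theta_2=(I+K\Sigma)^{-1}\theta^*$, $h=K\Sigma^{1/2}\theta_2$ and $\theta_1=\theta^*-\theta_2=\Sigma^{1/2}h$. The left side above equals $|\theta_2|^2+|h|^2/K$. With $e_i=\ip{u_i}{\theta_1}$, we conclude that
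\[
|h|^2\le3k,\qquad \|e\|\le|\theta_1|\le1,\qquad \|e-x^*\|\le2\sqrt\eta .
\]

We first analyze step~2(c) for the shifted sample $g=g_0+\sqrt\ep\,h$, where $g_0\sim N(0,I)$. Here $s_i=\zeta_i+\mu_i$, where $\zeta_i=\ip{v_i}{g_0}$ and $\sigma_i\mu_i=\sqrt\ep\,e_i$.

The first term of Lemma~\ref{lem:two} averages to $\E\Psi(\theta)$ with $\theta\sim N(\sqrt{\ep/2}\,\theta_1,\Sigma)$. We always have $\E|m+\sigma\zeta|\ge a\sigma$, and for $\sigma\in[1/2,2]$ we have $\E|m+\sigma\zeta|=a\sigma+am^2/(2\sigma)+O(m^4)$. Outside a set of mass $O(\eta^{1/3})$, both $\sigma_i$ and $|e_i|$ are within $\eta^{1/3}$ of $1$. Hence
\begin{equation}\label{eq:base}
\E\Psi(\theta)\ge a^2F(\Sigma)+\frac{a^2\ep}2\big(1-O(\eta^{1/3})\big)-\frac{a^2\ep}2|\theta_1|^2\ge a^2-O(\eta^{1/3}\ep).
\end{equation}

For the second term take $\Sigma'=\theta'\theta'^\T$, where $\theta'=\theta^*-\frac14\sqrt\ep\,\Sigma^{1/2}g_0$. Then
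\[
|\ip{u_i}{\theta'}|\ge x_i^*\big(f_i-\tfrac14\sqrt\ep\,\sigma_i\zeta_i\big),\qquad \E|\theta'|^2\le\OPT+\ep/8 .
\]
Gaussian integration gives $\E w_i=\nu_i:=e^{-\mu_i^2/4}$ and $\E w_i\zeta_i=-\mu_i\nu_i/2$. Therefore
\begin{align*}
\E\big[F_w(\Sigma')-F_w(\Sigma)\big]\ge{}&\OPT-F(\Sigma)-\frac\ep8+\frac\ep4\sum_id_ix_i^*e_i\nu_i\\
&-2\sum_id_i(1-\nu_i)(x_i^*f_i-\sigma_i).
\end{align*}
By \eqref{eq:good}, $\|1-\nu\|^2\le\sum_id_i\min(1,\mu_i^2/4)\le5\delta+\ep\le2\ep$. So the first sum is $1-O(\sqrt\eta)$. Since $\|x^*\circ f-\sigma\|\le2\sqrt\delta$, the second sum is $O(\sqrt\eta\,\ep)$. Finally, $\OPT-F(\Sigma)\ge-\delta$. The right side is thus at least $\ep/8-O(\sqrt\eta\,\ep)$.

Together with \eqref{eq:base}, this gives $\E\QP(x)\ge a^2(1+\ep/20)$ for a small enough $\eta$, which we now fix. As $\QP\le1$, the event $\QP(x)\ge a^2(1+\ep/40)$ has probability $\Omega(\ep)$ for the shifted sample. The density of the shifted law with respect to $N(0,I)$ has second moment $e^{\ep|h|^2}\le e^{3t}$. By Cauchy--Schwarz, the event has probability $\Omega(\ep^2e^{-3t})$ without the shift.
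\end{proof}

\section{Rounding from high effective rank}\label{sec:high}

Constants may now depend on $\eta$. Let $X_{ij}=\ip{v_i}{v_j}$. For a parameter $\ell>0$, let $p_i=P_\ell v_i$ and $Y_{ij}=\ip{p_i}{p_j}$. Since $\sum_id_i\sigma_i^2v_iv_i^\T=\Sigma^{1/2}U\Sigma^{1/2}\preceq\Sigma$,
\begin{equation}\label{eq:frame}
0\preceq Y\preceq X,\qquad \sum_{i\in G}d_ip_ip_i^\T\preceq\frac4\ell I,\qquad \sum_{i\in G}d_iY_{ij}^2\le\frac4\ell\quad\text{for all }j.
\end{equation}
We use the Schur product theorem freely. We also use the row sum test: if $C$ is symmetric and $\sum_ld_l|C_{jl}|\le R$ for all $j$, then $(d_jd_lC_{jl})_{j,l}\preceq R\diag(d)$.

The three lemmas below assume that step~2(b) does not gain enough, namely
\begin{equation}\label{eq:fail}
\E\QP(\sgn s)<a^2(1+\ep).
\end{equation}
This forces the vectors $v_i$ to be spread out.

\begin{lem}\label{lem:spread}
Under \eqref{eq:fail}, for every $\ell>0$,
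\[
\sum_{i,j\in G}d_id_jY_{ij}^4\le\sum_{i,j\in G}d_id_jY_{ij}^2X_{ij}^2=O(\ep/\ell).
\]
Moreover, $\sum_{i\in G}d_iv_i^\T\Sigma v_i=O(\ep)$ and $\sum_{i,j\in G}d_id_jX_{ij}^4=O(\ep^{3/2})$.
\end{lem}

\begin{proof}
Let $T_m=\sum_id_iu_i\otimes v_i^{\otimes m}$. Grothendieck's identity $\E\sgn(s_i)\sgn(s_j)=a^2\arcsin X_{ij}$ and the power series of $\arcsin$ give $\E\QP(\sgn s)\ge a^2(|T_1|^2+|T_3|^2/6)$. Also $|T_1|^2\ge2\ip{T_1}{\Sigma^{1/2}}-\tr\Sigma=F(\Sigma)$. Hence $|T_3|^2=O(\ep)$.

Apply $P_\ell\Sigma^{1/2}\otimes P_\ell\otimes I\otimes I$ to $T_3$ and take the squared norm. This gives $\sum_{i,j}d_id_j\sigma_i\sigma_jY_{ij}^2X_{ij}^2=O(\ep/\ell)$. Together with $Y^{\circ2}\preceq X^{\circ2}$, it proves the first claim.

Let $M=\sum_id_i\sigma_iv_iv_i^\T$. From $|M|^2=\ip{T_3}{\Sigma^{1/2}\otimes M}$ we get $|M|=O(\sqrt\ep)$. By \eqref{eq:defect} and \eqref{eq:good}, $\Sigma\preceq2M+E$ for a PSD matrix $E$ of trace at most $6\delta$. So $|\Sigma|=O(\sqrt\ep)$, and $\ip M\Sigma=O(\ep)$ gives the second claim. The third follows by applying $\Sigma^{1/2}$ to the first factor of $T_3$.
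\end{proof}

Our competitor will be a random perturbation of $\Sigma$ that correlates with the weights. Its size is governed by how tightly the $v_j$ cluster. To measure this, define
\[
r_m(j)=\sum_{l\in G}d_l|X_{jl}|^m,\qquad R_m=n^{-1+0.6\vartheta^m}\,t^3e^{-\gamma(m-m_0)},\qquad \vartheta=0.99 .
\]
Both $r_m(j)$ and $R_m$ are nonincreasing in $m$.

\begin{lem}\label{lem:chaos}
Assume \eqref{eq:fail}. Let $0<\ell\le k$, let $q$ be even with $8\le q\le Q$, and let $J\subseteq G$ satisfy $r_m(j)\le R_m$ for all $j\in J$ and $4\le m\le q+1$. Put $\beta_j=\sum_{i\in G}d_iY_{ij}^2X_{ij}^q$. Then step~2(c) with $\tau=1/Q$ satisfies
\[
\E\QP(x)\ge a^2+\Omega(Q^{-5/4})\sqrt{\ell/R_q}\sum_{j\in J}d_j\beta_j-O(Q^{3/2}\ep).
\]
\end{lem}

\begin{proof}
Unless stated otherwise, $i$ ranges over $G$ and $j,l$ range over $J$. Let $h_m$ be the orthonormal Hermite polynomials, so that $\E h_q(s_j)h_q(s_l)=X_{jl}^q$. The $q$th Hermite coefficient of $w_\tau$ is
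\[
\hat w=\E h_q(\sqrt\tau\zeta)=(\tau-1)^{q/2}\,\frac{(q-1)!!}{\sqrt{q!}},\qquad\text{so}\qquad |\hat w|=\Omega(Q^{-1/4}).
\]

\emph{The competitor.} Let $\alpha$ have the sign of $\hat w$ and satisfy $\alpha^2R_q=\ell/4$. Define
\[
W=\alpha\sum_jd_jh_q(s_j)\,p_jp_j^\T,\qquad Z=W+\tfrac12(W^2-\E W^2).
\]
The row sum test for $Y\circ X^{\circ q}$ and \eqref{eq:frame} give $\E W^2\preceq\alpha^2R_q\sum_jd_jp_jp_j^\T\preceq I$. Hence
\[
I+Z=\tfrac12(I+W)^2+\tfrac12(I-\E W^2)\succeq0 .
\]
Take $\Sigma'=\Sigma^{1/2}(I+Z)\Sigma^{1/2}$, which has mean $\Sigma$. Put $z_i=v_i^\T Zv_i$, so that $|\Sigma'^{1/2}u_i|=\sigma_i\sqrt{1+z_i}$. For $i\in G$ we use $2(\sqrt{1+z}-1)\ge z-z^2$, valid for $z\ge-1$. The indices outside $G$ lose at most $2\sum_{i\notin G}d_i\sigma_i\le5\delta$ in expectation. Since $0\le w_i\le\sqrt Q$,
\begin{equation}\label{eq:gain}
\E\big[F_w(\Sigma')-F_w(\Sigma)\big]\ge\sum_id_i\sigma_i\big(\E w_iz_i-\sqrt Q\,\E z_i^2\big)-5\delta .
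\end{equation}

\emph{The linear part.} Since $\E w_ih_q(s_j)=\hat wX_{ij}^q$,
\begin{equation}\label{eq:main}
\sum_id_i\sigma_i\E\big[w_i\,v_i^\T Wv_i\big]\ge\tfrac12\alpha\hat w\sum_jd_j\beta_j .
\end{equation}
The row sum test and Lemma~\ref{lem:spread} give
\begin{equation}\label{eq:lin}
\sum_id_i\E(v_i^\T Wv_i)^2\le\alpha^2R_q\sum_{i,j}d_id_jY_{ij}^4=O(\ep).
\end{equation}

\emph{Correlation of the quadratic part with the weights.} Let $V_i=Wv_i=\alpha\sum_jd_jY_{ij}h_q(s_j)p_j$. Expand $V_i=\sum_{m=0}^qh_m(s_i)V_{i,m}$, where $V_{i,m}$ is a Hermite chaos of degree $q-m$ in the component of $g$ orthogonal to $v_i$. The $V_{i,m}$ are mutually orthogonal and independent of $s_i$. As $w_i\ge0$ and $\E w_i=1$,
\[
\E w_i|V_i|^2\ge\E|V_{i,0}|^2\ge\E|V_i|^2-\sum_mm\,\E|V_{i,m}|^2=\E|V_i|^2-\E|\partial_{v_i}V_i|^2 .
\]
Using $h_q'=\sqrt q\,h_{q-1}$ and $Y\circ X^{\circ(q-1)}\preceq X^{\circ q}$, we obtain
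\begin{equation}\label{eq:corr}
\sum_id_i\E|\partial_{v_i}V_i|^2\le q\alpha^2R_q\sum_{i,j}d_id_jY_{ij}^2X_{ij}^2=O(Q\ep).
\end{equation}

\emph{Variance of the quadratic part.} We bound the variance by tensor contractions, as in the fourth moment theorem of \citet{NP}. Fix $i$, put $c_j=\alpha d_jY_{ij}$ and $C=\diag(c)$, and restrict $X$ and $Y$ to $J$. For $1\le r\le q$ define
\[
N_r(i)=\tr\Big[\big(C\,X^{\circ r}\,C\,(Y\circ X^{\circ(q-r)})\big)^2\Big].
\]
This quantity can only increase if $X^{\circ r}$ or $Y\circ X^{\circ(q-r)}$ is enlarged in the PSD order. Abbreviate indices $j_1,\dots,j_4\in J$ by $1,\dots,4$. Wick's formula gives
\begin{gather*}
\Var|V_i|^2=\sum_{\substack{e_1+e_2+e_3=q\\ e_1<q}}\binom q{e_1,e_2,e_3}^2\,\Gamma_e,\\
\Gamma_e=\sum_{j_1,\dots,j_4}c_1c_2c_3c_4\,Y_{12}Y_{34}(X_{12}X_{34})^{e_1}(X_{13}X_{24})^{e_2}(X_{14}X_{23})^{e_3}.
\end{gather*}
Both of the tensors
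\[
\sum_{j,l}c_jc_lY_{jl}X_{jl}^{q-r}\,v_j^{\otimes r}\otimes v_l^{\otimes r},\qquad
\sum_{j,l}c_jc_lX_{jl}^{r}\,p_j\otimes v_j^{\otimes(q-r)}\otimes p_l\otimes v_l^{\otimes(q-r)}
\]
have squared norm $N_r(i)$. For $r=q-e_1$, the number $\Gamma_e$ is the inner product of the first tensor with a copy whose factors are permuted. The same holds for the second tensor with $r=e_2$ or $r=e_3$. So $|\Gamma_e|\le N_r(i)$ for each positive $r\in\{q-e_1,e_2,e_3\}$. Choose $r=q-e_1$ if $e_1>0$, and $r=\max(e_2,e_3)$ otherwise. This yields
\begin{equation}\label{eq:var}
\Var|V_i|^2\le2q^2N_1(i)+2N_q(i)+9^q\sum_{r=2}^{q-1}N_r(i).
\end{equation}

To sum over $i$, let $S_{jl}=\sum_id_iY_{ij}^2Y_{il}^2$. By \eqref{eq:frame} and the row sum test, $S\preceq(4/\ell)Y^{\circ2}$. Also $S_{jl}\le(S_{jj}+S_{ll})/2$, and $\sum_jd_jS_{jj}=O(\ep/\ell)$ by Lemma~\ref{lem:spread}. The row sum test gives
\begin{equation}\label{eq:rows}
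CX^{\circ m}C\preceq\alpha^2R_m\diag(d_jY_{ij}^2)\qquad(4\le m\le q).
\end{equation}
Using this with $m=q$,
\begin{align*}
\sum_id_iN_1(i)&\le\alpha^4R_q^2\sum_{j,l}d_jd_lS_{jl}X_{jl}^2\le\frac\ell4\sum_{j,l}d_jd_lY_{jl}^2X_{jl}^2=O(\ep),\\
\sum_id_iN_q(i)&\le\alpha^4R_q^2\sum_{j,l}d_jd_lS_{jl}Y_{jl}^2\le\frac\ell4\sum_jd_jS_{jj}=O(\ep).
\end{align*}
For $2\le r\le q-1$, let $m\le m'$ be the two numbers $r$ and $q+1-r$. Then $4\le2m\le q+1$ and $4\le m'\le q$. Enlarge $Y\circ X^{\circ(q-r)}$ to $X^{\circ(q+1-r)}$ and apply \eqref{eq:rows} to the power $m'$:
\[
\sum_id_iN_r(i)\le\alpha^4R_{m'}^2\sum_{j,l}d_jd_lS_{jl}X_{jl}^{2m}=O(\ell\ep)\,R_{2m}(R_{m'}/R_q)^2 .
\]
With $y=\vartheta^m$ we have $\vartheta^{2m}+2\vartheta^{m'}-2\vartheta^q\le y^2+2y(1-y)\le1$. So $R_{2m}(R_{m'}/R_q)^2\le t^{O(1)}n^{-0.4}$. Further, $\ell\ep\le t$ and $q9^q=t^{O(1)}$. The last term of \eqref{eq:var} therefore contributes $t^{O(1)}n^{-0.4}$, which is at most $\ep$ when $t\le n^c$ and $c$ is small. We have shown that $\sum_id_i\Var|V_i|^2=O(Q^2\ep)$.

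With \eqref{eq:lin}, this gives $\sum_id_i\E z_i^2=O(Q^2\ep)$. Substituting it, \eqref{eq:main} and \eqref{eq:corr} in \eqref{eq:gain},
\[
\E\big[F_w(\Sigma')-F_w(\Sigma)\big]\ge\Omega(Q^{-1/4})\sqrt{\ell/R_q}\sum_jd_j\beta_j-O(Q^{5/2}\ep).
\]
The first term of Lemma~\ref{lem:two} averages to $a^2F(\Sigma)\ge a^2(1-\delta)$, and the claim follows.
\end{proof}

It remains to choose $q$, $J$ and $\ell$. We take $q$ just before the row sums $r_m(j)$ stop keeping pace with $R_m$.

\begin{lem}\label{lem:high}
Assume \eqref{eq:fail} and that $\Sigma$ has high effective rank. Then step~2(c) with $\tau=1/Q$ satisfies $\E\QP(x)\ge a^2(1+\ep)$.
\end{lem}

\begin{proof}
By \eqref{eq:defect}, $\sum_id_i\sigma_i^2|P_kv_i|^2\ge\eta-\delta$. By \eqref{eq:good}, it follows that $\sum_{i\in G}d_i|P_kv_i|^2\ge\eta/5$. Put $\eta_1=\eta/10$, and let $J_0$ consist of the $j\in G$ with
\[
|P_kv_j|^2\ge\eta_1,\qquad d_j\ge\frac\eta{100n},\qquad v_j^\T\Sigma v_j\le Q\ep,\qquad r_4(j)\le n^{-0.46}.
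\]
The first condition holds on mass at least $\eta/10$, and the second removes mass at most $\eta/100$. By Lemma~\ref{lem:spread} and Markov's inequality, the last two remove mass $o(1)$ when $t\le n^{0.02}$. So $J_0$ has mass $\Omega(1)$.

For $j\in J_0$ and $4\le m\le10$ we have $r_m(j)\le r_4(j)\le R_m$, because $0.6\vartheta^{10}>0.54$. For $m\ge m_0$ we have $\vartheta^m\le t^{-2}$, so $n^{0.6\vartheta^m}=1+o(1)$. In particular $R_Q\le2/(tn)<d_j\le r_Q(j)$. Thus the least $m\ge4$ with $r_m(j)>R_m$ lies in $[11,Q]$.

Some value of this $m$ is shared by a set $J\subseteq J_0$ of mass $\Omega(1/Q)$. Let $q$ be the even number in $\{m-3,m-2\}$, and put $\rho=R_{q+3}/R_q$. Then $J$ and $q$ satisfy the hypotheses of Lemma~\ref{lem:chaos}, and
\[
\rho R_q\le r_{q+2}(j)\le r_q(j)\le R_q\qquad(j\in J).
\]
We claim that, for a suitable $\ell\le k$,
\begin{equation}\label{eq:row}
\sqrt{\ell/R_q}\;\beta_j=\Omega\big(\sqrt{k/n}\big)\qquad(j\in J).
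\end{equation}

Suppose first that $q\le m_0$, and take $\ell=\rho/(4Q\ep)$. Then $|v_j-p_j|^2\le\ell\,v_j^\T\Sigma v_j\le\rho/4$, so $X_{ij}^2\le2Y_{ij}^2+\rho/2$. Multiplying by $d_iX_{ij}^q$ and summing over $i\in G$ gives $\beta_j\ge\rho R_q/4$. Since $3(1-\vartheta^3)<1$, we have $\rho^3nR_q\ge e^{-9\gamma}t^3$. The left side of \eqref{eq:row} is therefore $\Omega\big(\sqrt{t^3/(Q\ep n)}\big)$, which suffices.

Suppose next that $q>m_0$, and take $\ell=k$. Now $\rho=e^{-3\gamma}-o(1)\ge1-\eta_1^2/25$. Also
\[
\eta_1\le\ip{p_j}{v_j}\le|Y_{ij}|+\min_\pm|v_j\pm v_i|,\qquad\text{so}\qquad \eta_1^2\le2Y_{ij}^2+4(1-X_{ij}^2).
\]
Summing as before gives $\beta_j\ge\big(\eta_1^2\rho/2-2(1-\rho)\big)R_q\ge\eta_1^2R_q/4$. As $R_q\ge d_j=\Omega(1/n)$, this proves \eqref{eq:row}.

Recall that $\sqrt{k/n}=Q^{9/2}\ep$. Lemma~\ref{lem:chaos} now gives $\E\QP(x)\ge a^2+\Omega(Q^{9/4}\ep)-O(Q^{3/2}\ep)$. This is enough, since $Q\to\infty$ with $n$.
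\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\OPT<1-\delta$, step~2(a) has expected value at least $a^2\ge a^2(1+\delta)\OPT$. If \eqref{eq:fail} is false, step~2(b) has expected value at least $a^2(1+\ep)\OPT$. If \eqref{eq:fail} holds and the effective rank is high, so does step~2(c), by Lemma~\ref{lem:high}. No value exceeds $\OPT$, so in these cases one repetition reaches $(a^2+\Omega(\ep))\OPT$ with probability $\Omega(\ep)$.

In the remaining case Lemma~\ref{lem:low} applies, and one repetition reaches such a value with probability $\Omega(\ep^2e^{-3t})$. In every case, all repetitions fail with probability at most $\exp(-\Omega(n^2\ep^2))=o(1)$.
\end{proof}

\section{Integrality gap and hardness}\label{sec:gap}

Theorem~\ref{thm:main} passes $n^{-1/3}$ in polynomial time by a logarithmic factor, so a comparison requires the gap of \citet{FW} without its logarithm. A Gaussian version of their construction, which goes back to \citet{AN}, provides this.

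Let $B$ be an $n\times p$ standard Gaussian matrix, and let $A=BB^\T$. Chevet's inequality gives
\[
\E\sqrt{\OPT}=\E\max_{x\in\{\pm1\}^n,\ |\theta|=1}x^\T B\theta\le an+\sqrt{np}.
\]
Evaluating $F$ at multiples of the identity gives $\SDP\ge(\sum_i|b_i|)^2/p$. Since $\E|b_i|\ge\sqrt{p-1}$, we get $\E\sqrt{\SDP}\ge n\sqrt{1-1/p}$. For $p=\lceil n^{1/3}\rceil$, some instance therefore has $\OPT/\SDP\le2/\pi+O(n^{-1/3})$.

\subsection{A limit for all polynomial-time algorithms}

\citet{BRS} prove hardness of $2/\pi$ plus any constant by combining a Berry--Esseen test with smooth label cover. We keep their test, but replace smooth label cover by a spectral filter whose errors are exponentially small in the number of repetitions. The filter acts on a small random fraction of the repetitions, as does the smooth construction of \citet{Kho}. To keep the instance small we use unordered questions, as in birthday repetition \citep{MR}.

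We rely on two published facts.
\begin{enumerate}
\item[(i)] If a projection game has value at most $1-\gamma_1$, then the squared collision value of its $m$-fold repetition is at most $(1-\gamma_1^2/16)^m$ \citep[Corollary~1.2 and Claim~2.3]{DS}.
\item[(ii)] For uniform $\omega\in\{\pm1\}^R$ and every $y\in\R^R$, we have $\E|\ip y\omega|\le a|y|+O(\|y\|_\infty)$ \citep[Theorem~4.2]{BRS}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apart from $a$, the notation here is independent of the previous sections.

\emph{The game.} Given a formula with $N$ clauses, choose a random clause $v$ and one of its three positions, holding the variable $u$. One player names one of the seven satisfying patterns of $v$, and the other names a value for $u$. They win if they agree. This projection game has value $1$ in the satisfiable case and at most $1-\gamma_0/3$ in the other case. Let $\kappa=\gamma_0^2/144$, which we may assume rational.

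For $f:[N]\times[7]\to\R$, let $(\Gamma f)(u,b)$ be the conditional expectation, given $u$, of the sum of $f(v,\lambda)$ over the patterns $\lambda$ that give the chosen position the value $b$. Inner products average over questions and sum over answers. Then $H=\Gamma^*\Gamma$ has nonnegative entries, and $0\preceq H\preceq7I$ by Cauchy--Schwarz.

Call a nonnegative function a \emph{strategy} if it sums to at most $1$ at each question. In the unsatisfiable case, fact (i) says that $\ip f{H^{\otimes m}f}\le(1-\kappa)^m$ for every strategy $f$ on $[N]^m\times[7]^m$. In the satisfiable case, the indicator $f_*$ of a satisfying assignment has $\ip{f_*}{Hf_*}=\|f_*\|^2=1$.

\emph{The filter.} For an integer $r$, put
\[
\beta=\kappa/288,\qquad M=\big(I+\beta(H-I)\big)^{\otimes r},\qquad \zeta=(1+\beta\kappa/4)^{-r}.
\]
Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, in the satisfiable case
\[
\ip{f_*^{\otimes r}}{M^{-1}f_*^{\otimes r}}\le(1+72\beta^2)^r=\zeta^{-1}.
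\]
For the other case, write $M=\E_S[H^{\otimes S}\otimes I]$, where $S$ contains each coordinate independently with probability $\beta$. Fix the questions outside $S$, and sum a strategy $f$ over the answers outside $S$. This produces a strategy on the coordinates in $S$, and it can only increase the quadratic form because all entries are nonnegative. Hence
\[
\ip f{Mf}\le\E(1-\kappa)^{|S|}=(1-\beta\kappa)^r\le\zeta^4 .
\]

Let $V$ be the set of sorted tuples in $[N]^r$, with the distribution obtained by sorting a uniform tuple, and let $R=7^r$. A function on $V\times[7]^r$ extends to $[N]^r\times[7]^r$ by stably sorting the questions and permuting the answers with them. This extension $E$ is an isometry that takes strategies to strategies. Moreover $f_*^{\otimes r}=Ef_0$, where $f_0$ is the indicator of a labeling $\lambda_0:V\to[7]^r$.

Let $M_0=E^*ME$. Each entry of $M_0$ is, up to a known weight, a sum over the pairs of orderings of two multisets of a product over the $r$ positions. Dynamic programming over the items already placed computes it in time $4^r\operatorname{poly}(N,r)$. Define
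\[
\Pi=M_0(M_0+\zeta^2I)^{-1}.
\]
Then $0\preceq\Pi\preceq I$ and $\Pi\preceq\zeta^{-2}M_0$. Also $I-\Pi\preceq\zeta^2M_0^{-1}\preceq\zeta^2E^*M^{-1}E$. So $\ip{f_0}{\Pi f_0}\ge1-\zeta$ in the satisfiable case, while in the other case $\ip f{\Pi f}\le\zeta^2$ for all strategies $f$.

\emph{The instance.} Sample a list $\mathcal W$ of $D=\lceil1000R^2/\zeta^2\rceil$ uniform vectors from $\{\pm1\}^R$. With probability at least $0.9$,
\begin{equation}\label{eq:sample}
\big|\E_{\omega\in\mathcal W}\,\omega\omega^\T-I\big|\le\zeta,\qquad \E_{\omega\in\mathcal W}|\ip y\omega|\le(a+\zeta)|y|+O(\|y\|_\infty)\quad\text{for all }y .
\end{equation}
Indeed, the first error has mean square at most $R^2/D$. By symmetrization and contraction, the largest excess of $\E_{\omega\in\mathcal W}|\ip y\omega|$ over its expectation, for $|y|\le1$, has mean at most $2\sqrt{R/D}$. Markov's inequality and fact (ii) then give \eqref{eq:sample}.

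The variables are signs $x(v,\omega)$ for $v\in V$ and $\omega\in\mathcal W$, so $n=|V|D$. Put $(Lx)(v,\cdot)=\E_{\omega\in\mathcal W}\,x(v,\omega)\,\omega$, and take the PSD form $\QP(x)=\ip{Lx}{\Pi Lx}$. Its matrix is rational and can be written down in time $n^{O(1)}$.

In the satisfiable case take $x(v,\omega)=\omega_{\lambda_0(v)}$. By \eqref{eq:sample}, $\|Lx-f_0\|\le\zeta$, so $\OPT\ge1-O(\zeta)$.

In the other case fix any $x$ and let $y=\Pi Lx$, so that $\|y\|^2\le\QP(x)$. By \eqref{eq:sample},
\[
\QP(x)\le\E_v\E_{\omega\in\mathcal W}|\ip{y(v,\cdot)}\omega|\le(a+\zeta)\|y\|+O\big(\E_v\|y(v,\cdot)\|_\infty\big).
\]
The last expectation equals $\ip{f_+-f_-}{\Pi Lx}$ for two strategies $f_\pm$. By Cauchy--Schwarz for the form $\Pi$, it is at most $2\zeta\sqrt{\QP(x)}$. Hence $\OPT\le2/\pi+O(\zeta)$.

\emph{The parameters.} Take $r=\lceil\alpha N\rceil$ for a constant $\alpha\le1/2$. Since $|V|\le\binom{N+r}r$, we have $\log n=O(r\log(1/\alpha))$, and so $\zeta\le n^{-\Omega(1/\log(1/\alpha))}$. The reduction, followed by an algorithm of degree $C$, takes time
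\[
n^{O(C)}=2^{O(C\alpha\log(1/\alpha)N)}.
\]
For $\alpha$ a small constant multiple of $C^{-2}$, this is $O(2^{\delta_0N})$. With this choice, $\zeta\le n^{-2c/\log C}$ for a constant $c>0$ independent of $C$. A ratio of $2/\pi+n^{-c/\log C}$ would then separate $1-O(\zeta)$ from $2/\pi+O(\zeta)$, contradicting Gap-ETH.
\end{proof}

\section{Concluding remarks}

The additive term achievable in polynomial time is at least $(\log n)^{1/3-o(1)}n^{-1/3}$, which is more than the standard relaxation can certify. For every small $\xi>0$, time $\exp(O(n^\xi))$ raises it to $n^{-(1-\xi)/3-o(1)}$. Under Gap-ETH, no polynomial-time algorithm raises it to $n^{-o(1)}$.

We have not determined the best exponent, and we do not know whether one below $1/3$ is achievable in polynomial time. Our analysis balances a gain of about $\sqrt{k/n}$ above effective rank $k$ against a gain of $t/k$ below it. Raising the latter to $k^{-1/2}$, perhaps with a stronger relaxation, would move the balance to $n^{-1/4}$.

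\end{document}
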